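# Repeated and Permuted Projections: Fast Substitutes for Tall Gaussian Matrices from the Hardness of Gaussian Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hashing a vector of length $N$ with $U$ Gaussian projections costs $N$ operations per projection. Discrete Cosine Transform (DCT) hashing avoids this cost by repeating the input, permuting it, and applying one fixed transform. We show that repetition and permutation can imitate the entire Gaussian matrix. Our assumption is that Gaussian graph matching is hard: no polynomial-size test detects a polynomially small correlation between two relabeled Gaussian matrices with error tending to zero. Under this assumption, for every $\varepsilon>0$ and every sufficiently large polynomial $U$ in $N$, we construct a $U\times N$ matrix that can be applied to a single vector with $O(N^\varepsilon)$ operations per projection. No polynomial-size test, given $N^{\Omega(1)}$ digits of every entry, distinguishes it from a Gaussian matrix with advantage above a prescribed inverse polynomial. Every efficient retrieval experiment therefore behaves as it would with Gaussian hashes, up to that error. The assumption is also necessary for the underlying construction when its fixed matrices are public. The time bounds are asymptotic and use fast matrix multiplication.

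**Index Terms**—Graph matching, Locality-Sensitive Hashing (LSH), pseudorandomness, random projections, trapdoored matrices.

## I. INTRODUCTION

A standard hash for cosine similarity multiplies a descriptor $x\in\mathbb R^N$ by a $U\times N$ Gaussian matrix and keeps the positions of the $H$ smallest coordinates [1], [2]. A selective index needs a large hash universe, so $U$ is much larger than $N$. The Gaussian matrix makes the hash easy to analyze, but the product takes $UN$ multiplications.

Kafai, Eshghi, and Bhanu [1] use a cheaper map, introduced in [2], which repeats the input, permutes it at random, and takes a DCT. They prove that, for two fixed centered inputs, a fixed number of output coordinates are asymptotically Gaussian. They propose the map as a general replacement for random projections under cosine similarity.

A general replacement needs a much stronger guarantee. A hash depends on the extremes of all $U$ coordinates, an index depends on all gallery items together, and a probe may depend on earlier answers. One statement would cover all of these uses: *no efficient computation can tell the fast matrix from a Gaussian one.* The matrix of the DCT hash does not have this property, since its columns are exactly orthogonal.

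We prove that repetition and permutation do give this guarantee when the DCT is replaced by a small pool of dense random matrices, provided that Gaussian graph matching is hard. For sufficiently tall matrices the cost is $O(UN^\varepsilon)$, which is within a factor $N^\varepsilon$ of the cost of writing the output.

The idea is as follows. If matching is hard, we can shrink a Gaussian matrix slightly and add a faint, randomly permuted copy of a known matrix without being noticed. After many such steps the original matrix has decayed, and only permuted copies remain. Multiplying many permuted copies of one matrix by a vector is the same as multiplying that matrix by many permuted vectors. A single projection thus becomes a matrix product, for which fast algorithms exist.

The difficulty is that each step is slightly visible. Counts of small subgraphs survive permutation, and their bias accumulates over the steps. Moreover, our assumption excludes only nearly perfect tests. We prove that, up to a very small error, efficient tests see nothing beyond these counts. We then weight the pool so that the bias in the counts cancels exactly.

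Section II reviews earlier work and lists the contributions. Section III gives the construction, and Section IV derives its cost and its guarantee for retrieval. Section V concludes. The Appendix contains the main proofs, and Table I lists the symbols.

**TABLE I. DEFINITION OF SYMBOLS**

| Symbol | Definition |
|---|---|
| $N,\ U,\ H$ | input length, size of hash universe, hashes per input |
| $Q$ | the fast $U\times N$ matrix |
| $m,\ K$ | order and number of the symmetric blocks |
| $\mathcal B=(B_1,\dots,B_J)$ | pool of fixed matrices |
| $w_j$ | probability of choosing $B_j$ |
| $d$ | number of repetitions per block |
| $\lambda,\ \kappa$ | weight of a new copy, and $\sqrt{1-\lambda^2}$ |
| $D$ | largest number of edges in a canceled subgraph count |
| $\Lambda$ | size parameter of the tests |
| $[X]$ | $X$ with each entry rounded down to a multiple of $2^{-b}$ |
| $\omega$ | exponent of matrix multiplication |

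## II. RELATED WORK AND OUR CONTRIBUTIONS

### A. Related Work

Fast transforms are usually justified one property at a time. There are results for distance preservation [3], for collision exponents of cross-polytope hashes [4], and for uniform approximation of averages over coordinates [5]. These results are unconditional, but each new use needs a new analysis. Bamberger and Krahmer [6] use fast matrix multiplication to embed a large batch of inputs. Here the batch is made from a single input.

Vaikuntanathan and Zamir [7] and Braverman and Newman [8] study *trapdoored matrices*, which look random and can be applied quickly by someone who holds a secret description. Over finite fields they obtain such matrices from learning parity with noise. Over the reals, [7] proposes a short run of Kac's walk and conjectures that it is pseudorandom. Pillai, Smith, and Vaikuntanathan [9] study this conjecture for restricted tests. That candidate is faster than ours for square matrices, but its pseudorandomness is itself the assumption. We give a reduction from a problem that has been studied independently.

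In Gaussian graph matching with $m$ vertices, correlation $\rho$ can be detected by exhaustive search once $\rho^2$ exceeds about $4\log m/m$ [10]. Ding and Li [11] give a polynomial-time algorithm for every constant $\rho>0$, with an exponent that grows as $\rho$ decreases. No polynomial-time algorithm is known for $\rho=m^{-\delta}$. For correlated random graphs, Ding, Du, and Li [12] show that polynomials of degree $O(1/\rho)$ fail, using a calculation of Mao, Wu, Xu, and Yu [13]. Lemma 3 is the Gaussian form of that calculation.

Hardness amplification for planted problems was developed by Hirahara and Shimizu [14] and by Nagda and Raghavendra [15]. Nagda and Wein [16] treat additive Gaussian models. Lemma 2 adapts the method of [15] to matching: smooth a test, subtract its low-degree part, and apply anticoncentration. The idea of reweighting a planted distribution to cancel low-degree statistics also appears in [15]. We need the cancellation to hold for one small pool that is reused in every step. Our weights form a random cubature rule; see [17] for the use of hypercontractivity in such rules.

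### B. Contributions

1) Assuming that matching is hard, sums of a few permuted matrices from one pool are jointly indistinguishable from independent Gaussian symmetric matrices, at high finite precision and even when the pool is public (Theorem 1).

2) The conclusion with a public pool fails if the assumption fails (Theorem 2).

3) Under the assumption, sufficiently tall Gaussian matrices have substitutes that cost $O(N^\varepsilon)$ operations per row. If matching is subexponentially hard, $U$ may be subexponential in $N$. For square matrices the total cost is $O(N^{1.582})$ (Theorem 3).

4) Under the same assumptions, the resulting hash reproduces every efficient experiment on Gaussian hashes up to inverse polynomial error, including experiments with adaptive probes (Corollary 1).

## III. TECHNICAL APPROACH

### A. Tests and Gaussian Matching

A *test* is a randomized Boolean circuit that reads binary digits of its real inputs and accepts or rejects. We write $A(z)$ for the probability that the test $A$ accepts $z$. Its *advantage* between two distributions is the absolute difference of its acceptance probabilities. Families of tests may be nonuniform.

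We identify symmetric $m\times m$ matrices with zero diagonal with $\mathbb R^{m(m-1)/2}$. A *Wigner matrix* is a standard Gaussian element of this space. For a permutation $\pi$, put $B^\pi(i,j)=B(\pi(i),\pi(j))$.

**Definition 1 (Gaussian Matching):** $\mathsf P_\rho$ is the law of the pair
$$\big(B,\ \rho B^\pi+\sqrt{1-\rho^2}\,W\big),$$
where $B,W$ are Wigner matrices, $\pi$ is a uniform permutation, and the three are independent.

**Definition 2 (Hardness):** Let $\delta>0$ and $\Lambda=\Lambda(m)\ge m$. Matching is *$(\delta,\Lambda)$-hard* if no family of tests of size $\Lambda^{O(1)}$ has
$$\mathsf P_0[\text{accept}]+\mathsf P_{m^{-\delta}}[\text{reject}]\to0$$
along an infinite sequence of $m$. The *matching hypothesis* states that matching is $(\delta,m)$-hard for every $\delta>0$.

The hypothesis concerns one pair of matrices, and it allows tests that are correct 99% of the time. The remark after Lemma 3 gives the low-degree evidence for it.

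### B. The Weighted Pool

Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. Let $\alpha$ be a loopless multigraph on $\{1,\dots,m\}$, with edge multiplicities $\alpha_e$ and $|\alpha|$ edges in total. Put $h_\alpha(B)=\prod_e h_{\alpha_e}(B_e)$.

A *class* $F$ is an orbit of multigraphs under relabeling of the vertices. Write $\#F$ for its size and $e(F)$ for the number of edges in each member. Its normalized count is
$$\Phi_F(B)=(\#F)^{-1/2}\sum_{\alpha\in F}h_\alpha(B).$$
These functions are orthonormal under the Wigner law.

Let $\Psi(B)$ be the vector of all $\Phi_F(B)$ with $e(F)\le D$. Its first coordinate belongs to the empty class and equals $1$. Set
$$J=2^{12}(28D^2)^{4D}.$$

**Definition 3 (Admissible Pool):** For a pool $\mathcal B=(B_1,\dots,B_J)$, let $M=J^{-1}\sum_j\Psi(B_j)\Psi(B_j)^T$. The pool is *admissible* if
$$\max_j\|\Psi(B_j)\|\le J^{1/4}\quad\text{and}\quad\|M-I\|_{\mathrm F}\le\tfrac14J^{-1/4},$$
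where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Its weights are
$$w_j=J^{-1}\Psi(B_j)^TM^{-1}e_1,\qquad e_1=(1,0,\dots,0)^T.$$

By Lemma 4, independent Wigner matrices form an admissible pool with probability at least $1/2$. The weights are then positive, and
$$\sum_jw_j=1,\qquad \sum_jw_j\Phi_F(B_j)=0\quad\text{for }1\le e(F)\le D.\tag{1}$$

### C. The Repeated and Permuted Transform

Fix $0<\delta\le1/8$ and $C\ge1$. Put
$$a=\frac{C+3}{\delta},\qquad c=\frac1{20(a+1)},$$
and let $m\le\Lambda\le\exp(m^c)$. The remaining parameters are
$$D=\Big\lceil \frac{a\log\Lambda}{\log m}\Big\rceil,\quad \lambda=m^{-3\delta},\quad \kappa=\sqrt{1-\lambda^2},\quad d=\lceil m^{8\delta}\rceil,\quad b=\lceil m^\delta\rceil.$$

We have $c<\delta/80$ and $D\le(a+1)\log\Lambda/\log m$. Hence $D=O(m^c)$ and $\log J\le(8c(a+1)+o(1))\log\Lambda$. For large $m$, it follows that
$$m^D=\Lambda^{O(1)},\qquad m^{-\delta D}\le\Lambda^{-C-3},\qquad J\le\Lambda^{1/2}.\tag{2}$$
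If $\Lambda$ is polynomial in $m$, then $D$ and $J$ are bounded by constants. Table II gives the construction.

**TABLE II. SAMPLING THE BLOCKS**

| Step | Operation |
|---|---|
| 1 | Draw $J$ independent Wigner matrices. Repeat until the pool is admissible, and compute its weights. |
| 2 | Independently for each $i\le K$ and $t\le d$, choose an index $j$ with probability $w_j$ and a uniform permutation $\pi$. Put $X_{i,t}=B_j^\pi$. |
| 3 | Output the blocks $S_i=\lambda\sum_{t=1}^d\kappa^{t-1}X_{i,t}$. |

The counts can be computed by enumeration in time $m^{O(D)}$. For $K\le\Lambda$, sampling therefore takes expected time $\Lambda^{O(1)}$.

**Theorem 1:** Suppose that matching is $(\delta,\Lambda)$-hard, and let $K\le\Lambda$. Let $G_1,\dots,G_K$ be independent Wigner matrices, independent of the pool. Every family of tests of size $\Lambda^{O(1)}$ has advantage at most $\Lambda^{-C}$ between
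$$(\mathcal B,[S_1],\dots,[S_K])\quad\text{and}\quad(\mathcal B,[G_1],\dots,[G_K])$$
for all sufficiently large $m$.

The construction does not depend on the exponent in the size of the test. Only the indices and permutations of Step 2 are hidden.

### D. Necessity of the Assumption

**Theorem 2:** Suppose that matching is not $(\delta',m)$-hard for some $\delta'>0$. Run Table II with $\delta<\min(\delta'/3,1/8)$, any $C\ge1$, $\Lambda=m$, and $K=1$. Then a family of polynomial-size tests has advantage at least $1/3$ between $(\mathcal B,[S_1])$ and $(\mathcal B,[G_1])$ for infinitely many $m$.

Thus the conclusion of Theorem 1 with $\Lambda=m$ holds for all $\delta$ and $C$ if and only if the matching hypothesis is true. Both theorems are proved in the Appendix.

## IV. COMPLEXITY AND RETRIEVAL GUARANTEES

### A. Cost of a Projection

We measure cost by the size of a *linear circuit*, which uses only additions and multiplications by stored constants. We need the following theorem of Lotti and Romani [18].

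> For every $\eta>0$ there is an integer $\ell$ such that a bilinear algorithm multiplies an $m\times m$ matrix by an $m\times m^\ell$ matrix with $O(m^{\ell+1+\eta})$ operations.

**Theorem 3:** For every $\varepsilon>0$ and $C\ge1$ there are $\delta,c>0$ and an integer $k$ with the following property. Let $U=U(N)$ satisfy one of two conditions.

(a) $N^k\le U\le\exp(N^c)$, and matching of order $m=2N$ is $(\delta,U)$-hard. In this case put $T=UN^\varepsilon$.

(b) $N\le U\le N^2$, and the matching hypothesis holds. In this case put $T=(UN)^{\omega/3+\varepsilon}$.

Then one can sample, in expected time $U^{O(1)}$, a $U\times N$ matrix $Q$ together with linear circuits of size $O(T)$ for $x\mapsto Qx$ and $y\mapsto Q^Ty$. Every family of tests of size $U^{O(1)}$ has advantage at most $U^{-C}$ between $[Q]$ and $[G]$ for all large $N$. Here $G$ has independent $\mathcal N(0,1)$ entries, and the rounding keeps $b=N^{\Omega(1)}$ binary digits.

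When $U$ is polynomial in $N$, the hardness assumption in (a) follows from the matching hypothesis.

*Proof:* Take $\delta=\min(\varepsilon/16,1/8)$, so that $d=O(m^{\varepsilon/2})$, and take $c$ as in Section III-C. For a tile size $s\le N$, put $m=2s$ and $K=\lceil U/s\rceil\lceil N/s\rceil$.

Cover a $U\times N$ array by $K$ tiles of size $s\times s$. Fill tile $i$ with the upper right corner of $S_i$, discard any overhang, and call the result $Q$. The same operation on independent Wigner matrices produces $G$. Theorem 1 therefore gives the claim about tests for the choices of $\Lambda\ge U$ below.

Suppose that tile $i$ acts on the segment $x_i$ of the input, padded with zeros to length $s$. Its contribution is the first half of $S_iz_i$, where $z_i=(0,x_i)\in\mathbb R^m$. A product $B_j^\pi z_i$ is obtained by permuting $z_i$, multiplying by $B_j$, and undoing the permutation. Hence $Qx$ needs $Kd$ products with pool matrices and $O(Kdm)$ further operations.

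Group these products by their pool matrix, and split each group into batches of at most $r$ vectors. If one batch costs $T_r$, the total is at most
$$(Kd/r+J)\,T_r+O(Kdm).\tag{3}$$
A bilinear algorithm with one factor fixed is a linear circuit. The transposed tiles are the lower left corners of the same blocks, so (3) also bounds the cost of $Q^Ty$.

For (a), take $s=N$ and $\Lambda=U$. Choose $\ell$ from [18] with $\eta=\varepsilon/2$, and put $r=m^\ell$ and $k=2\ell+2$. Then $Km=O(U)$. By (2), also $Jm^{\ell+1}=O(U)$. Thus (3) is $O(UN^\varepsilon)$.

For (b), take $s=\lceil(UN)^{1/3}\rceil$, $\Lambda=m^3$, and $r=m$. Then $K\le4s$, $J=O(1)$, and $T_r=O(m^{\omega+\varepsilon/2})$. Thus (3) is $O(m^{\omega+\varepsilon})=O(T)$. ∎

Table III lists the resulting costs, using $\omega<2.372$ [19]. The bound $\omega\le9/4$ announced in [20] would lower the first two exponents to $1/2+\varepsilon$ and $1/4+\varepsilon$.

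**TABLE III. OPERATIONS PER OUTPUT COORDINATE UNDER THE MATCHING HYPOTHESIS**

| Universe size | Direct product | Theorem 3 |
|---|---|---|
| $U=N$ | $\Theta(N)$ | $O(N^{0.582})$ |
| $U=N^2$ | $\Theta(N)$ | $O(N^{0.372})$ |
| $N^{k(\varepsilon)}\le U\le N^{O(1)}$ | $\Theta(N)$ | $O(N^\varepsilon)$ |

### B. Retrieval Using the Hashes

An adaptive user could create near ties in order to learn digits of $Q$ beyond the first $b$. A very small dither prevents this. Define the *response* to $x$ as
$$Qx+2^{-b/2}\|x\|_1W,\tag{4}$$
where $W\in\mathbb R^U$ is a fresh standard Gaussian vector. The hash set of $x$ consists of the positions of the $H$ smallest coordinates of the response. Alternatively, it consists of the positions below a threshold. Dithering and selection add $O(U)$ operations.

**Corollary 1:** Assume either case of Theorem 3. Consider a test of size $U^{O(1)}$ that reads $[Q]$ and requests responses to adaptively chosen vectors. For large $N$, its acceptance probability changes by at most $2U^{-C}$ when $Q$ is replaced by $G$ throughout.

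*Proof:* Replacing $Q$ by $[Q]$ in (4) moves the mean by at most $\sqrt U\,2^{-b}\|x\|_1$ in Euclidean norm. This changes the law of one response by at most $\sqrt U\,2^{-b/2}$ in total variation. Since $\log U=o(b)$, the total change over $U^{O(1)}$ requests is $o(U^{-C})$. The same is true for $G$. After this replacement the whole experiment is a test on the rounded matrix, and Theorem 3 applies. ∎

The test may contain any fixed gallery of size $U^{O(1)}$. It may center the descriptors, build the index, suppress common hashes, and re-rank candidates as in [1]. It may also choose the gallery and the probes after seeing $[Q]$. The probability of retrieving a correct match is then the Gaussian probability up to $2U^{-C}$.

## V. CONCLUSIONS

If Gaussian graph matching is hard, repeating and permuting the input gives a substitute for a sufficiently tall Gaussian matrix. It costs $O(N^\varepsilon)$ operations per projection and passes every efficient test up to a prescribed inverse polynomial error. Its transpose gives the corresponding substitute for a wide Gaussian sketch.

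The result is conditional, and it does not transfer properties that cannot be checked efficiently. Its constants are large, and we claim no practical speedup over the DCT hash. For square matrices we do not reach near-linear cost. Whether the matching hypothesis gives that as well remains open.

## APPENDIX

We first collect notation and standard facts. We then prove the two theorems, followed by the lemmas on which they rest.

**Definitions:**

- $E_\rho$ denotes expectation under $\mathsf P_\rho$.
- $\mu=m^{-\delta}$, so that $\lambda=\mu^3$.
- A family of tests is *efficient* if it has size $\Lambda^{O(1)}$.
- Given an admissible pool, a *copy* is a matrix $B_j^\pi$ drawn as in Step 2 of Table II.
- $L$ is the following polynomial of degree at most $2D$, in which the empty class contributes $1$:
$$L(B,Y)=\sum_{e(F)\le D}\lambda^{e(F)}\Phi_F(B)\Phi_F(Y).\tag{5}$$

**Standard facts** (see [21] for the first two):

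- *Hermite identity.* If $u,v$ are jointly standard normal with correlation $r$, then $E[h_n(v)\mid u]=r^nh_n(u)$.
- *Hypercontractivity.* A polynomial $f$ of degree at most $n$ in Gaussian variables satisfies $\|f\|_8\le7^{n/2}\|f\|_2$.
- *Carbery–Wright inequality* [22]. For an absolute constant $C_0$, every nonzero such polynomial satisfies
$$\Pr\big[|f|\le\eta\|f\|_2\big]\le C_0\,n\,\eta^{1/n}\qquad(\eta>0).$$

We describe the sampler and the reductions in real arithmetic. They sample Gaussians, evaluate explicit polynomials, invert a matrix close to $I$, and make comparisons. Carrying them out with a sufficiently large polynomial number of digits in $\Lambda$ changes each probability by at most $2^{-\Lambda}$. Indeed, Gaussian anticoncentration bounds the chance of falling near a rounding boundary or a threshold of Definition 3. We omit these errors.

**Proof of Theorem 1:** For $0\le t\le d$, define
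$$S_i^{(t)}=\lambda\sum_{u=1}^t\kappa^{u-1}X_{i,u}+\kappa^tG_i.$$
Then $S_i^{(0)}=G_i$ and $S_i^{(d)}=S_i+\kappa^dG_i$. Pass from $(\mathcal B,(S_i^{(0)})_i)$ to $(\mathcal B,(S_i^{(d)})_i)$ in $Kd$ steps, raising one superscript by one at each step.

Consider the step from $S_i^{(t)}$ to $S_i^{(t+1)}$. Both matrices have the form
$$\lambda\sum_{u=1}^t\kappa^{u-1}X_{i,u}+\kappa^tY.$$
Before the step $Y=G_i$, and after it $Y=\lambda X_{i,t+1}+\kappa G_i$. Given the pool, all the other terms and blocks are independent of $Y$ and can be sampled efficiently. A test for this step therefore gives a test of $(\mathcal B,Y)$ with the same advantage.

For each $m$, choose the step with the largest advantage. This gives one efficient family, to which Lemma 1 applies. By (2) and $K,d\le\Lambda$, every efficient test has advantage at most
$$2JKd\,\mu^D\le2\Lambda^{-C-1/2}\tag{6}$$
between the two ends of the sequence.

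It remains to remove the terms $\kappa^dG_i$. Put $\zeta=\exp(-m^{2\delta}/3)$. We have
$$\kappa^d\le\exp(-\lambda^2d/2)\le\exp(-m^{2\delta}/2).$$
Except with probability $Km^2e^{-m^2/2}$, all entries of all $G_i$ have magnitude at most $m$. On that event, each entry of $S_i^{(d)}$ is within $\zeta/2$ of the corresponding entry of $S_i$.

Call a list of blocks *borderline* if some off-diagonal entry is within $\zeta$ of the grid $2^{-b}\mathbb Z$. Independent Wigner matrices are borderline with probability
$$O(Km^22^b\zeta)=\exp(-\Omega(m^{2\delta})).$$
An efficient test can check this property. By (6), the list $(S_i^{(d)})_i$ is borderline with probability at most $2\Lambda^{-C-1/2}+\exp(-\Omega(m^{2\delta}))$.

Outside the two exceptional events, $[S_i]=[S_i^{(d)}]$ for every $i$. Apply (6) once more, to the given test composed with rounding. Its advantage in the theorem is at most
$$4\Lambda^{-C-1/2}+\exp(-\Omega(m^{2\delta})).$$
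This is at most $\Lambda^{-C}$ for large $m$, because $\log\Lambda\le m^c$ and $c<\delta$. ∎

**Proof of Theorem 2:** Let $A^*$ distinguish $\mathsf P_{m^{-\delta'}}$ from $\mathsf P_0$ with error tending to zero along a sequence of $m$. All limits below are along that sequence. Put $\nu=m^{-\delta'}/\lambda$, which tends to zero.

On input $(\mathcal B,Y)$, let the test $A_1$ form $Y'=\nu Y+\sqrt{1-\nu^2}\,W$ with a fresh Wigner matrix $W$. It accepts if $A^*$ accepts $(B_j,Y')$ for some $j$. Let $A_2$ draw a fresh copy $X$ and run $A_1$ on $(\mathcal B,\lambda X+\kappa Y)$.

Because of the added Gaussian noise, both acceptance probabilities are $1$-Lipschitz in $Y$ for large $m$. Rounding $Y$ therefore changes them by at most $m2^{-b}=o(1)$.

First let $Y$ be a Wigner matrix independent of the pool. By Lemma 4, the pool has density at most $2$ with respect to independent Wigner matrices. Since $J$ is constant, $EA_1\to0$. The pool and the index of $X$ have joint density at most $3$ with respect to independent Wigner matrices and a uniform index. Under that reference law, the pair $(B_j,Y')$ formed by $A_2$ at the chosen index has law $\mathsf P_{\nu\lambda}$. Hence $EA_2\to1$.

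Now let $Y=S_1$. Given the pool, $\lambda X+\kappa S_1$ has the same law as $S_1+\lambda\kappa^dX$. Also $E\|X\|=O(m)$, by the same density bound. The Lipschitz property gives $EA_1-EA_2\to0$.

One of $A_1,A_2$ thus has advantage at least $1/2-o(1)$ for infinitely many $m$. ∎

**Lemma 1:** Suppose that matching is $(\delta,\Lambda)$-hard. Let $X$ be a copy and $G$ an independent Wigner matrix. For all large $m$, an efficient family of tests has advantage at most $2J\mu^D$ between
$$(\mathcal B,\lambda X+\kappa G)\quad\text{and}\quad(\mathcal B,G).$$

*Proof:* Let $A$ be the test. For a pool of independent Wigner matrices, let $\chi$ be the indicator of admissibility, and put $p=E\chi\ge1/2$. Set $\chi w_j=0$ when the pool is not admissible.

Define a test $A_j$ on a pair $(B,Y)$ as follows. It places $B$ in position $j$ of a pool, fills the other positions with fresh Wigner matrices, and accepts with probability $\chi w_jA(\mathcal B,Y)$. This test is efficient. By the definition of a copy,
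$$\sum_jE_\lambda A_j=p\,E\big[A(\mathcal B,\lambda X+\kappa G)\mid\chi=1\big].\tag{7}$$

For an admissible pool and every $Y$, equations (1) and (5) give
$$\sum_jw_jL(B_j,Y)=\sum_{e(F)\le D}\lambda^{e(F)}\Phi_F(Y)\sum_jw_j\Phi_F(B_j)=1.$$
Consequently,
$$\sum_jE_0[A_jL]=E\Big[\chi A(\mathcal B,G)\sum_jw_jL(B_j,G)\Big]=p\,E\big[A(\mathcal B,G)\mid\chi=1\big].\tag{8}$$

For each $m$, choose $j$ to maximize $|E_\lambda A_j-E_0[A_jL]|$. Lemma 2 bounds this maximum by $\mu^D$. Subtracting (8) from (7) and dividing by $p$ proves the lemma. ∎

**Lemma 2:** Suppose that matching is $(\delta,\Lambda)$-hard. Every efficient family of tests $A$ on pairs $(B,Y)$ satisfies
$$|E_\lambda A-E_0[AL]|\le\mu^D$$
for all large $m$.

*Proof:* Put $\Delta=E_\lambda A-E_0[AL]$, and suppose that $|\Delta|>\mu^D$ for infinitely many $m$. For these $m$ we construct an efficient test that distinguishes $\mathsf P_\mu$ from $\mathsf P_0$ with error tending to zero.

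We may assume that $A(B,Y^\sigma)=A(B,Y)$ for every permutation $\sigma$. Indeed, the test can begin by relabeling $Y$ at random, which changes neither term of $\Delta$.

Let $A_0$ be the orthogonal projection of $A$ in $L^2(\mathsf P_0)$ onto polynomials of degree at most $2D$. For a function $f$ of $z=(B,Y)$, put
$$\mathcal Tf(z)=E\,f\big(\mu z+\sqrt{1-\mu^2}\,W\big),$$
where $W$ is a pair of independent Wigner matrices. Define
$$R=\mathcal TA-\mathcal TA_0,\qquad\theta=\mu^{3D/2}.$$

*The statistic is small under $\mathsf P_0$.* The operator $\mathcal T$ multiplies Hermite terms of degree $n$ by $\mu^n$. Since $0\le A\le1$, we have $E_0R^2\le\mu^{4D}$. Hence
$$\mathsf P_0[|R|>\theta]\le\mu^D.\tag{9}$$

*Its mean under $\mathsf P_\mu$ is $\Delta$.* If $Z\sim\mathsf P_\mu$, then $Z'=\mu Z+\sqrt{1-\mu^2}\,W$ has law $\mathsf P_{\mu^3}=\mathsf P_\lambda$. Lemma 3 gives $E_\lambda A_0=E_0[A_0L]$. This equals $E_0[AL]$, since $L$ has degree at most $2D$. Therefore
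$$E_\mu R=E_\lambda A-E_\lambda A_0=\Delta.$$

*The statistic is large under $\mathsf P_\mu$.* Both $\mathcal T$ and the projection commute with relabeling of $Y$, so $R$ is invariant under that relabeling. Its law under $\mathsf P_\mu$ is thus unchanged if we condition on the hidden permutation being the identity. We work under this conditional law, which is Gaussian.

Use the coordinates $(B_e\pm Y_e)/\sqrt2$. The coordinates of $Z$ are independent with variances $1\pm\mu$, and those of $Z'$ are independent with variances $1\pm\mu^3$. The pairs of corresponding coordinates are mutually independent, with correlations
$$\mu\sqrt{\frac{1\pm\mu}{1\pm\mu^3}}\le2\mu.$$

Expand $A(Z')$ in the Hermite basis of the standardized coordinates of $Z'$. The squared coefficients sum to at most $1$. In $\mathcal TA(Z)=E[A(Z')\mid Z]$, each term of degree $n$ becomes the corresponding Hermite term in $Z$, multiplied by at most $(2\mu)^n$.

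Let $g$ be the sum of the resulting terms of degree greater than $2D$. Then $Eg=0$ and $\|g\|_2\le(2\mu)^{2D}$. Since $\mathcal TA_0$ is a polynomial of degree at most $2D$, we can write
$$R=f+g,$$
where $f$ is a polynomial of degree at most $2D$ with $Ef=\Delta$. In particular, $\|f\|_2>\mu^D$.

The Carbery–Wright and Chebyshev inequalities give
$$\Pr[|f|\le4\theta]\le2C_0D\,(4\mu^{D/2})^{1/(2D)}\le4C_0D\mu^{1/4},$$
$$\Pr[|g|>\theta]\le(16\mu)^D.$$
Both bounds tend to zero, because $D=O(m^c)$ and $c<\delta/4$. Thus
$$\mathsf P_\mu[|R|>3\theta]\to1.\tag{10}$$

*The statistic can be estimated efficiently.* The polynomial $\mathcal TA_0$ has at most $m^{4D}=\Lambda^{O(1)}$ Hermite coefficients, each of magnitude at most $1$. We store them in the circuit. By Hoeffding's inequality, averaging $\lceil m\theta^{-2}\rceil=\Lambda^{O(1)}$ independent runs of $A$ on noisy versions of $z$ estimates $\mathcal TA(z)$ within $\theta/2$, except with probability $e^{-\Omega(m)}$.

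Accept when the resulting estimate of $R$ has magnitude greater than $2\theta$. By (9) and (10), the total error tends to zero. This contradicts $(\delta,\Lambda)$-hardness. ∎

**Lemma 3:** Every polynomial $f(B,Y)$ of degree at most $2D$ satisfies $E_\lambda f=E_0[fL]$.

*Proof:* It is enough to take $f=h_\alpha(B)h_\beta(Y)$ with $|\alpha|+|\beta|\le2D$. Condition on the hidden permutation. By the Hermite identity, the expectation is $\lambda^{|\alpha|}$ if the permutation carries $\beta$ to $\alpha$, and zero otherwise.

Hence $E_\lambda f=\lambda^{e(F)}/\#F$ if $\alpha$ and $\beta$ lie in the same class $F$, in which case $e(F)\le D$. Otherwise $E_\lambda f=0$. By (5) and orthonormality, $E_0[fL]$ has the same value in both cases. ∎

*Remark:* There are at most $(2n)^{2n}$ classes with $n$ edges, as shown in the next proof. With any correlation $\rho$ in place of $\lambda$, and $D\le1/(4\rho)$, this gives
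$$E_0(L-1)^2\le\sum_{n=1}^D(2n\rho)^{2n}=O(\rho^2).$$
A polynomial of degree at most $2D$ with unit variance under $\mathsf P_0$ therefore has means under $\mathsf P_\rho$ and $\mathsf P_0$ that differ by $O(\rho)$. This is the evidence for hardness in [12], [13], stated for Gaussian matrices.

**Lemma 4:** A pool of $J$ independent Wigner matrices is admissible with probability at least $1/2$. The weights of an admissible pool satisfy (1) and lie in $[1/(2J),\,3/(2J)]$.

*Proof:* Every class with at most $D$ edges has a member supported on the first $2D$ vertices. Such a member is described by $D$ items, each a pair of vertices or a blank. So $\Psi$ has at most $(2D)^{2D}$ coordinates.

Put $V=(28D^2)^D$, so that $J=2^{12}V^4$. Hypercontractivity gives $\|\Phi_F^2\|_4\le7^D$. Summing over the classes, we obtain
$$E\|\Psi\|^8\le V^4,\qquad E\|\Psi\|^4\le V^2.$$
Since $E\Psi\Psi^T=I$, independence gives $E\|M-I\|_{\mathrm F}^2\le V^2/J$. By Markov's inequality, the two conditions of Definition 3 fail with probabilities at most
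$$J\cdot\frac{V^4}{J^2}=2^{-12}\qquad\text{and}\qquad\frac{16V^2}{\sqrt J}=\frac14.$$

For an admissible pool, $\|M^{-1}-I\|\le2\|M-I\|\le\frac12J^{-1/4}$ in operator norm. Since $\Psi(B_j)^Te_1=1$,
$$|Jw_j-1|=\big|\Psi(B_j)^T(M^{-1}-I)e_1\big|\le\tfrac12.$$
Finally, $\sum_jw_j\Psi(B_j)=MM^{-1}e_1=e_1$, which is (1). ∎
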